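# Reduced generalizations of clauses: a polynomial bound and NP-completeness

Claude

*Autonomous unpublished manuscript*

**Abstract.** A clause D is a generalization of a clause C if some substitution maps D onto C. It is reduced if no substitution maps D onto a proper subset of itself. We ask which clauses have a reduced generalization. For arbitrary first order clauses, with constants and function symbols, we prove that if one exists then one of polynomial size exists, and that deciding existence is NP-complete. The proof rests on an explicit division of the connected clauses into tame and wild ones.

## 1 Introduction

The V- and W-operators of Muggleton and Buntine [2] reconstruct clauses from their resolvents. In [1] both operators are brought back to one task: given a clause C, find clauses D with Dμ=C. Such a D is called a generalization of C, and we write D>=C. There are usually infinitely many, so the operators of [1] are complete only up to a number m of literals which is fixed in advance. That article ends with the proposal to search only for generalizations which are reduced in the sense of Plotkin [3].

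This proposal raises a question which is not asked there. *Does C have a reduced generalization at all, and how large must m be to find one?*

The reduction of C does not answer this, since it need not map *onto* C. The clause {P(x,x), P(y,y)} has no reduced generalization with two literals, but the disjoint union of a 2-cycle and a 3-cycle is one with five. The clause

C₁ = {U(x), U(x'), P(x,y), P(x',y), V(y)}

has none of any size (see 3.3.2). If we add one argument and take

C₂ = {U(x), U(x'), P(x,y,z), P(x',y,z), V(y)},

then the following union is a reduced generalization:

{U(x₀), P(x₀,y₀,z₀), P(x₁,y₀,z₁), P(x₁,y₁,z₂), V(y₁)} ∪ {U(x₂), P(x₂,y₂,z₃), P(x₃,y₃,z₃), V(y₃)}.

Without a bound on m it is not clear that the question is decidable. Even with a bound, guessing D does not obviously place it in NP, because being reduced is coNP-complete [4]. We prove the following for arbitrary clauses.

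1. If C has a reduced generalization, then it has one of size polynomial in the size of C (5.1.2).
2. Every connected clause which is not equivalent to a member of an explicit list has a reduced generalization (5.1.3).
3. The existence of a reduced generalization is NP-complete (6.1). The same holds for a common reduced generalization of two clauses, as needed in a W-operator (6.2).

The closest earlier work that we know is in graph theory. There >= is the edge-surjective homomorphism order [9], and reduced clauses are called cores. Adams, Nešetřil and Sichler [5] and Hell and Nešetřil [6] study which graphs and digraphs are images of rigid ones, that is, of those whose only endomorphism is the identity. This is essentially our question for one binary predicate without function symbols or constants, and we claim nothing new for that case. Our zigzags extend the oriented paths at the bottom of the homomorphism order [8]. Lengthening zigzags, and fixing a long path by incomparable graphs at its ends, are standard devices in that field [7,8]. What we add is the treatment of arbitrary literals, the size bound in that generality, and the complexity.

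In chapter 2 we describe how literals can touch each other. In chapter 3 we define tame and wild clauses. Chapter 4 contains three constructions, which we combine in chapter 5 to prove the size bound. Chapter 6 deals with complexity and the W-operator.

## 2 Clauses, places and features

### 2.1 Preliminaries

A clause is a finite set of literals. We regard the sign as part of the predicate, and constants as function symbols of arity 0. The number of literals of C is |C|, and its *size* is the number of symbol occurrences. None of our polynomials depends on the language.

We write D→C if Dθ⊆C for some θ, and say that D *subsumes* C. The words *equivalent* (D~C) and *incomparable* refer to →. A clause D is *reduced* if no Dθ is a proper subset of D. We use two standard facts [3,7]:

- Equivalent reduced clauses differ only in the names of their variables.
- Every clause F has a *retraction*: a substitution h which fixes the variables of Fh, such that Fh is a reduced subset of F.

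Variables and constants are called *leaves*. Two literals are *adjacent* if they have a leaf in common. This defines paths, distance, diameter and components. Substitutions do not increase distances. A clause is reduced iff its components are reduced and none subsumes another.

The clause K° is obtained from K by replacing each constant by its own new variable. If X has no constants and X→K, then X→K°.

### 2.2 Places and features

**2.2.1 Definition.** A *place* is a sequence P i₀ f₁ i₁ … f_k i_k. It is a position in the integer coding of [1], together with the symbols passed on the way. The term at place p of a literal L is L|p. The most general literal with t at p is p[t]. Its other arguments are distinct new variables, called *side variables*.

A place is *thick* if it contains a predicate or function symbol of arity at least 2. A literal is thick if it has a thick place, and a clause is thick if it has a thick literal. Everything else is *thin*. A clause is *plain* if each constant occurs at only one place, possibly in several literals.

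A thick literal has the form Σ(t₁,…,t_k) with k≥2, where the *stem* Σ consists of the symbols down to the first one of arity at least 2. The places r₁,…,r_k of the tᵢ are its *top places*. The literal is *flat* if the tᵢ are distinct variables.

All leaves of a thick literal are at thick places, and a thin literal has at most one leaf. Hence in a connected thick clause the thick literals are connected among themselves, and the leaf of each thin literal occurs in a thick one.

**2.2.2 Definition.** A *contact* in K is a pair (L,p), (L',q) with L,L'∈K and L|p=L'|q, where p is thick, and p and q do not end with the same unary function symbol. It is a *link* if p=q, and a *junction* otherwise. The *blocks* of K are the classes of thick literals generated by links. All literals in a block have the same stem.

A thick literal L has two kinds of *features*:

- the *symbol feature* (p,f), if p is thick and L|p begins with f;
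- the *junction feature* (p,q), if there is a junction (L,p), (L',q).

We call p the place of the feature, and speak of a *top feature* if p is a top place. We put (p,f)<ψ if the place of ψ begins with p f. Thus junction features are maximal, different top features are incomparable, and every feature of L is greater than or equal to a top feature of L. The features of a block are those of its literals. A block is *split* if it has two incomparable features.

Any equality L|p=L'|q with p thick gives a contact when we strip the common unary ending from p and q. A substitution of K into another clause preserves contacts and features. Hence it maps blocks into blocks, and split blocks into split blocks.

**2.2.3 Proposition.** Let K be connected and thick. Suppose that each thick L∈K is assigned a literal L\* of a clause Y which has the stem and all symbol features of L. Suppose also that for each contact (L,p), (L',q):

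- L\*|p=L'\*|q if q is thick;
- q[L\*|p]∈Y if q is thin.

Then K→Y.

*Proof.* Send a variable at place p of a thick literal L to L\*|p. This is well defined, since two occurrences of a variable give a contact after stripping. It maps L to L\*. A thin literal equals q[L|p] for some contact, and so is mapped to q[L\*|p]. ∎

## 3 Tame and wild clauses

### 3.1 Gadgets

**3.1.1 Definition.** A *gadget* is a clause {p[x]}, {p[a]} or {p[x],q[x]}. Here p is thick, q≠p, and p and q do not end with the same unary function symbol.

The gadget G_φ of a feature φ is {p[f(x₁,…,x_k)]} if φ=(p,f), and {p[x],q[x]} if φ=(p,q). Its first literal is its *head*. The features of the head are exactly those ≤φ. The two literals of {p[x],q[x]} are not linked, so no gadget has a split block.

**3.1.2 Proposition.** For a connected thick clause K the following are equivalent:

1) K has no split block.
2) K is equivalent to a gadget.
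3) K subsumes a gadget.

We call such a clause *simple*.

*Proof.* Only 1)⇒2) needs proof. If K has no junction, then it is a single block. Apply 2.2.3 with Y the gadget of its greatest feature, or a flat literal if it has no feature.

Suppose that a block has a junction feature (p,q). This is then its greatest feature. Any block which it meets in a junction has the greatest feature (q,p). By connectedness, every block has one of these two as its greatest feature. Apply 2.2.3 with L\*=p[x] or L\*=q[x] accordingly.

In both cases the gadget also subsumes K. ∎

**3.1.3 Corollary.** Let K be connected and thick, with exactly one constant a. If K is not plain and K° is simple, then K~{p[a],q[a]} for a gadget {p[x],q[x]}.

*Proof.* In a simple clause the term at a junction (p,q) is a variable, since (p,f) and (p,q) are incomparable. So the variable which replaces a occurs exactly at p and q, and the substitution above maps it to x. ∎

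### 3.2 Zigzags

**3.2.1 Definition.** Let α≠β be top features for a stem with k=2, not both given by constants. Take variables v₀,…,v_n which belong alternately to the two top places, with v₀ at the place of α and v_n at the place of β. For n≥1 the *zigzag* Z_n(α,β) is formed as follows.

(1) For i=1,…,n take the flat literal on v_{i−1} and v_i.
(2) If α=(r,f), replace v₀ by f applied to new variables. If α=(r,q), add the *end literal* q[v₀].
(3) Treat v_n and β in the same way.

We allow n=0 in just two cases, with q and q' thin:

- Z₀={r[x], q[x], q'[x]} for the features (r,q) and (r,q');
- Z₀={r[f(x)], q[f(x)]} for the features (r,q) and (r,f), where f is unary.

The literals of step (1), or the thick literal of Z₀, form the *main block*. It has exactly the features α and β. A thick end literal is a block by itself and is not split. We have Z_{n+2}→Z_n, so zigzags with the same α and β are comparable. The shortest one, Z₀, Z₁ or Z₂, is denoted by Z_\*(α,β).

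For a set of literals with the same binary stem, the *top graph* has an edge from (1,t₁) to (2,t₂) for each literal Σ(t₁,t₂). A top feature depends only on the vertex concerned, and we say that this vertex *carries* it. A walk of length n≥1 from a carrier of α to a carrier of β gives a substitution of Z_n(α,β) into the clause. The same holds for n=0 if Z₀ is defined.

**3.2.2 Proposition.** If a block with a binary stem has two different top features, then its top graph has a walk between carriers of some two different top features.

*Proof.* Take a shortest sequence of successively linked literals in which the first has a top feature α and the last has a top feature β≠α. A link below a top place gives two consecutive literals a common top feature. This feature differs from α or from β, so the sequence could be shortened. Hence all the links are at top places. ∎

**3.2.3 Proposition.** If K is connected and thick and K→Z_\*(α,β), then K is simple or K~Z_n(α,β) for some n.

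*Proof.* Suppose K is not simple, and fix a substitution into Z_\*. Let Γ be the top graph of the literals mapped into the main block. These literals have no features other than α and β, and they include a split block. By 3.2.2 the least distance n in Γ from a carrier of α to a carrier of β is finite. It can be 0 only if Z_\*=Z₀. So Z_n→K, and we are done if n=0.

Let n≥1. A vertex at distance d≤n from the carriers of α is sent to v_d. Any other vertex is sent to v_{n−1} or v_n, according to its side. Edges go to edges, carriers of α go to v₀, and carriers of β go to v_n. This defines L\* for the literals of Γ. A thick literal which was mapped to an end literal is assigned the corresponding end literal of Z_n.

We check 2.2.3 for the literals of Γ. A link at a top place is a common vertex. A link below a top place lies under carriers of the same symbol feature, which both go to v₀ or both to v_n. In a junction α=(r,q) we have L\*|r=v₀, and the other literal corresponds to q[v₀]. The same holds for β.

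Among the remaining thick literals, linked ones are assigned the same end literal, and their junctions are the reverses of those just considered. Hence K→Z_n. ∎

### 3.3 The division

**3.3.1 Definition.** A connected clause is *tame* if it is thin, or is equivalent to a gadget, to a clause {p[a],q[a]} as in 3.1.3, or to a zigzag. Otherwise it is *wild*.

The listed clauses are reduced:

- Every substitution is injective on a connected thin clause.
- The listed clauses {p[x],q[x]} and {p[a],q[a]} have a junction which neither literal has alone.
- A substitution of a zigzag into itself preserves the main block and the carriers of α and β. By distance it fixes the main block, and hence also the other literals.

So the reduced tame clauses are exactly the listed ones. A tame clause has at most one constant. If a thick tame clause T has a constant, then T° is simple.

**3.3.2 Example.** The clause C₁ of the introduction is equivalent to the zigzag {U(x),P(x,y),V(y)}. Let D>=C₁ be reduced. By 3.2.3, a component of D containing U is {U(x)}, {U(x),P(x,y)} or a zigzag from U to V. These are pairwise comparable, and each has one U-literal. So D has only one U-literal, which is impossible. The clause C₂, on the other hand, is wild: it is not simple, and its stem is ternary.

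## 4 Three constructions

### 4.1 Stretching

Let p be thick, and let H be a flat literal with the stem of p[t]. A *wire* of length n from p[t] to H is a sequence of n new flat literals between them. Consecutive literals share one variable. The shared variables lie alternately at two top places, and the first is a side variable of p[t]. If we disregard H, a wire can be *folded* onto p[t] by mapping all its literals to p[t].

**4.1.1 Construction.** Let K be connected and thick, μ a substitution, and ρ≥1. We build S(K,μ,ρ) from the following parts, each with new variables.

(1) For each literal e=Lμ with L thick, take a flat literal H_e with the stem of e. We call it a *centre*.
(2) For each different triple (Lμ,p,f), where (p,f) is a symbol feature of L and f is not a constant, take the *piece* G_{(p,f)}. For each constant a of K take just one piece {p[a]}, belonging to one occurrence of a in a thick literal L.
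(3) For each different quadruple (Lμ,p,L'μ,q) coming from a contact, take the *piece* {p[x],q[x]}. It has two literals, even if p=q.
(4) Join the first literal of each piece to H_{Lμ} by a wire of length ρ+1. In (3), if q is thick, join q[x] to H_{L'μ} in the same way.

We write S(K,ρ) if μ is the identity.

**4.1.2 Proposition.** Let S=S(K,μ,ρ).

a) S is connected and S>=Kμ. Each constant of K occurs once in S. The size of S is polynomial in ρ and the size of Kμ.
b) The centres belonging to a block of K lie in one block of S. That block has all the features of the given block, except possibly those given by constants. If K is plain, there is no exception.
c) If X is connected, has diameter at most ρ and subsumes S, then X subsumes a gadget which subsumes K.
d) If K is plain and S→Z_\*(α,β), then K→Z_\*(α,β).

Statements b) and d) remain true if some wires are made longer.

*Proof.* For a), map each centre and its wires to e, and each piece to the literals it came from. Thin literals are covered by the pieces of (3). Statement b) follows because each link and each feature has its piece. For constants, note that all literals with a at the same thick place lie in one block.

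c) If the image of X meets a piece, then it lies in that piece and its wires, without their last literals. This set folds onto a gadget which subsumes K. If the image meets no piece, it consists of flat literals in which each variable has only one place. It then maps to a single flat literal.

d) Fix a substitution of S into Z_\*. For a thick L∈K let B(L) be the block containing the image of H_{Lμ}. By b), every feature of L is a feature of B(L). If Z_\*≠Z₂, then B(L) consists of one literal L\*. The images of the pieces of (3) give exactly the conditions of 2.2.3.

Let Z_\*=Z₂. Then α and β have the same place r, and the main block has two literals. We claim that no L for which B(L) is the main block has both α and β. Otherwise one of them is a junction feature, say β=(r,q), coming from L|r=L'|q.

If q is thick, then B(L')={q[v₂]}. But α gives L' a feature which this block lacks, namely a symbol at q or a junction feature other than (q,r). So every junction feature among α and β leads to a thin place. Since Z₀ is not defined, we have α=(r,f), where f is a constant or has arity at least 2. The first case contradicts plainness. In the second case L has the further feature (r f 1, q f 1). This proves the claim.

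For these L, let L\* be the main literal containing v₂ if L has β, and the other main literal if not. For the other L choose L\* as before. Literals of the main block linked at or below r get the same L\*. Those linked at the other top place agree in v₁. The thick literals of a junction piece are mapped to the assigned literals, since only one main literal has α and only one has β. So 2.2.3 applies again. ∎

### 4.2 Incomparable clauses which subsume a wild clause

An *arm* consists of a head u[a], a chain of literals, and a connected thick clause without constants, called the *tip*. In the sequence formed by the head, the chain literals and the tip, exactly the neighbours have common leaves. We also require that the head and chain together subsume the head. The *length* of the arm is the number of chain literals.

**4.2.1 Proposition.** Let K be wild, and suppose that one of the following holds:

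(i) K has no constants.
(ii) K has only one occurrence of a constant, say a at place u, and K° is simple.

Then there are incomparable clauses M and M' of polynomial size which are connected, thick and not simple, and which subsume K.

In case (ii) there is moreover a polynomially bounded c with the following property. For every n>c we can choose M and M' to be arms with lengths between n and n+c. Their tips have at most c literals. The tips and their substitutions into K do not depend on n.

*Proof.* In case (ii) every incomparable pair of features of a block contains (u,a). We then always call this feature α.

*Case 1: some block with a binary stem has two different top features.* By 3.2.2 there are α and β with Z_m(α,β)→K, where 1≤m≤|K|+2. The same holds for all larger m of the same parity. Since K is wild, 3.2.3 shows that K does not subsume Z_\*.

Put M=Z_m and M'=S(K,m+1). By 4.1.2 b), M' is not simple. By d), M' does not subsume M. By c), M does not subsume M'.

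For the arms, take M=Z_m with m equal to n+2 or n+3. Its tip is the last main literal, together with the end literal if there is one. Take M'=S(K,1), but give the wire of the piece {u[a]} length m. By d), M' still does not subsume M. Conversely, β occurs at distance m−1 from the head in M, and only at greater distances in M'.

*Case 2: there is no such block.* Take incomparable features α and β of a block. Either its stem has k≥3, or it has only one top feature and the place p of α is not a top place. We may suppose that p begins with r₁.

Let L₀,…,L_m be a shortest sequence of successively linked literals such that L₀ has α and L_m has β. Let R be the part of S(K,1) consisting of:

- the centres of the Lᵢ;
- the pieces of the links between them, with their wires;
- the piece of β at L_m, with the wire of its head.

Let H be the centre of L₀. The block of H in R has β. It does not have α, because no Lᵢ with i≥1 has α.

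Choose even numbers n₁>|R| and n₂≥n₁+|R|. The clause M consists of G_α, R, and a chain of n₁ flat literals from the head of G_α to H. The shared variables of this chain lie at r₂, r₁, r₂, …, r₂. The clause M' is formed in the same way with a chain of n₂ literals:

- If k≥3, they are flat, with shared variables at r₂, r₃, r₂, …, r₂.
- If k=2, they have the form p[x], with shared variables at r₂, p, r₂, …, r₂.

Both clauses subsume K, with the chain mapped to L₀. Each has exactly one split block. In this block α occurs only in the head of G_α, and β occurs only in R. So a substitution between the two clauses maps head to head, and maps some literal of R into R.

In M, all of R is within distance n₁+|R| of the head. In M', all of R is at distance more than n₂. Hence M does not subsume M'.

Consider a substitution of M' into M, and follow the chain of M'. If k≥3, its image stays within the head and the first chain literal of M. Indeed, these two literals share their r₂-variable with no other literal, and their r₃-variables are not shared at all. If k=2, its image stays in the head. Indeed, p[x] cannot be mapped to a flat literal, and no other literal has the term of the head at p. In both cases the image of R is within distance |R|+1 of the head. It cannot reach R, a contradiction.

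In case (ii) these two clauses are arms, and n₁ and n₂ can be chosen as required. ∎

### 4.3 Bridges

Let K be connected and thick, and let ρ≥1. Let X and X' be clauses without common variables, with given substitutions into K. Choose thick literals N∈X and N'∈X' which have variables z and z' at places p and p'. Put S=S(K°,ρ). Let H and H' be the centres corresponding to the images of N and N'.

**4.3.1 Construction of a bridge Q from X to X'.**

(1) Choose a sequence of thick literals of S which runs from H to H' and contains all of them. Choose a common variable for each two consecutive members.
(2) Replace the members by copies with new variables. Identify only the chosen variables of consecutive copies.
(3) Join p[z] to the first copy, and p'[z'] to the last copy, by wires of length greater than ρ.
(4) Arrange that each copy is entered and left by different variables. Where this fails, use the literal twice, passing between the two copies by another of its variables.
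(5) For each thin literal q[x] of S, choose one copy of the thick literal containing x, and add q[x̃], where x̃ is the copy of x there.

The thick literals form a chain Q₁=p[z], …, Q_ℓ=p'[z']. We can lengthen a wire in steps of two. So there is a polynomially bounded ℓ₀ such that any prescribed length at least ℓ₀ can be attained, with an excess of at most 1.

The *zone* of X is X∪{Q₁,…,Q_{ρ+1}}, and the zone of X' is defined symmetrically. The rest of Q is the *middle*. It contains all the copies and all the thin literals of Q.

**4.3.2 Proposition.**

a) The given substitutions extend to a substitution of X∪Q∪X' into K which maps the middle onto K.
b) The zone of X folds onto X, and the zone of X' folds onto X'.
c) No connected, thick, non-simple clause of diameter at most ρ subsumes Q−{Q₁,Q_ℓ}.
d) A path in Q from one zone to the other contains every thick literal of the middle.

*Proof.* Map the copies to their originals and the two wires to H and H'. This maps Q−{Q₁,Q_ℓ} into S, and the middle onto S. Now a) follows from S>=K°>=K, and c) follows from 4.1.2 c). For b), map Q₁ and its wire to N. For d), each Qᵢ of the middle separates the two zones, by step (4) and because Q has no constants. ∎

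## 5 Existence and size of reduced generalizations

### 5.1 The criterion

**5.1.1 Definition.** A clause E is *admissible* if each of its tame components is reduced and subsumes no other component. Nothing is required of the wild components.

**5.1.2 Theorem.** There is a polynomial π such that the following are equivalent for every clause C of size s:

1) C has a reduced generalization.
2) C has an admissible generalization.
3) C has a reduced generalization of size at most π(s).

A reduced clause is admissible, so we only have to prove 2)⇒3). This follows from 5.2.1 and 5.3.2 below. Since a wild clause is itself admissible, we also obtain the following.

**5.1.3 Corollary.** Every wild connected clause has a reduced generalization.

### 5.2 Small admissible generalizations

**5.2.1 Proposition.** If C has an admissible generalization, then it has one of polynomial size in which each constant of a wild component occurs only once.

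*Proof.* Let E be admissible with Eμ=C. Keep at most |C| components whose images still cover C. A literal of E is no larger than its image, so it suffices to bound the number of literals.

A thin component has at most |C| literals, since μ is injective on it. The only tame components that can be large are therefore zigzags Z_n with n>3|C|+2. The main block of such a zigzag is mapped to a walk in a top graph of C. There is a walk with the same ends and the same set of edges whose length n' satisfies 3≤n'≤3|C|+2. Replace Z_n by Z_{n'}. It has the same image in C, and Z_n→Z_{n'}.

Replace each wild component K by S=S(K,μ,ρ), with ρ=3|C|+3. We show that S is wild.

- If K has two constants, then so has S.
- If K has one constant and K° is not simple, then S° is not simple by 4.1.2 b). So S is wild by 3.3.1.
- Otherwise K is plain, by 3.1.3. Then S is not simple by 4.1.2 b). It is not equivalent to a zigzag, by 4.1.2 d) and 3.2.3. It is not equivalent to {p[a],q[a]}, since a occurs at most once in it.

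The new clause is a generalization of C of polynomial size. To prove that it is admissible, let X≠Y be old components with X tame, and let X' and Y' be their replacements. Suppose X'→Y'. Then also X→Y'. If Y'=Y, this is already a contradiction.

If Y is wild, then X' has diameter at most ρ. So 4.1.2 c) gives X→X'→Y, a contradiction.

Finally let Y=Z_n and Y'=Z_{n'}. Since n'≥3, every set of pairwise adjacent literals of Y' also occurs in Y, up to renaming. So X→Y if X has diameter at most 1. Otherwise X is a zigzag, and by 3.2.3 it is comparable with Y. Both X and Y are tame, so either direction contradicts admissibility. ∎

### 5.3 From admissible to reduced

Let E be admissible, with wild components K₁,…,K_w in which each constant occurs only once. We replace each K_j by a connected clause D_j. All parts are taken with new variables.

**5.3.1 Construction of the D_j.**

(1) For every K_j without constants take the two clauses of 4.2.1. Together these form the *pool*. Let λ≥1 bound their diameters. The *rank* of a member is the number of members which subsume it. For each such K_j, choose incomparable members A_j and B_j which subsume K_j, with the larger of their two ranks as small as possible.

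(2) Whenever K_j° is not simple, put N_j=S(K_j°,λ). This clause is not simple, by 4.1.2 b). Let ρ≥λ bound the diameters of all the N_j. The bridges in (3)–(5) use this ρ.

(3) If K_j has no constants, join A_j to N_j by a bridge of length s_j, and N_j to B_j by a bridge of length t_j, each with an excess of at most 1. Here

s_j = ℓ+20ρj and t_j = ℓ−20ρj.

The number ℓ is the same for all j. It is chosen polynomially bounded, such that every t_j is at least 20ρ and large enough for a bridge.

(4) If K_j has two different constants a and b, at thick places p and q, join {p[a]} to {q[b]} by a bridge.

(5) If K_j has one constant a, at a thick place p, and K_j° is not simple, join {p[a]} to N_j by a bridge.

(6) If K_j has one constant and K_j° is simple, take c and the two tips from 4.2.1. Join the tips by a bridge with parameter 2c, and let ℓ' be its length. Then complete the tips to the arms M and M' belonging to n=ℓ'+4c+2. The two arms share only the constant.

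Let F consist of the D_j and the tame components of E. These are the components of F, since different components of E have different constants. The size of F is polynomial in that of E. By 4.3.2 a) we have F>=E, and a substitution of D_j into K_j maps each middle in D_j onto K_j.

**5.3.2 Proposition.** If h is a retraction of F, then Fh is a reduced generalization of E.

*Proof.* It is enough to show that Fh contains every tame component, and a middle in every D_j. For a middle we need only its thick literals. If these are in Fh, then h fixes their variables, and so it fixes the thin literals as well.

A tame component subsumes no other component of E. Since D_j→K_j, it subsumes no other component of F. Being reduced, it is mapped onto itself. A component with a constant is also mapped into itself.

In (3)–(5), consider a connected, thick, non-simple clause of diameter at most ρ. By 4.3.2 c), any image of it in D_j lies in one zone. Here the zone of N_j in (3) includes the adjoining parts of both bridges. By 4.3.2 b), the clause then subsumes the clause to which that zone belongs.

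*Components of type (4) and (5).* The literals with constants are fixed. In (5), N_j cannot be mapped into the zone of {p[a]}, because it is not simple. So in both cases D_jh meets both zones. It is connected, and hence contains the middle by 4.3.2 d).

*Components of type (3).* Let D_i be of this type. We first exclude the targets of other types.

- D_i is not mapped into a tame component. The clauses A_i and B_i are thick, not simple and without constants, so the component would have to be a zigzag. But then they would be comparable, by 3.2.3.
- D_i is not mapped into a component of type (4) or (5). The clause A_i does not subsume a gadget, and by 4.1.2 c) it subsumes no N_j.
- D_i is not mapped into a component D_j of type (6), since then A_i→K_j°, which is simple.

So D_i is mapped into some D_j of type (3). Each of A_i and B_i goes into the zone of A_j or the zone of B_j. They do not go into the same zone. Indeed, if two incomparable members of the pool subsume A_j, then both subsume K_j and both have smaller rank than A_j. This contradicts the choice in (1). The same holds for B_j.

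Every zone has diameter at most 3ρ+2. Hence the distances between literals of different zones of D_j differ by less than 10ρ from s_j, t_j or s_j+t_j=2ℓ, respectively. Since s_i≤2ℓ−20ρ, the clause N_i cannot go into the zone of A_j or B_j: its image would be too far from the opposite zone. So N_i goes into the zone of N_j.

If B_i went into the zone of A_j, we would have s_j<t_i+20ρ, which is false. So A_i goes into the zone of A_j, and B_i into that of B_j. This gives s_j<s_i+20ρ and t_j<t_i+20ρ, whence i=j. Thus D_ih meets both outer zones of D_i, and so contains both middles.

*Components of type (6).* Let the *depth* of a literal be its distance from the nearer head. Heads are mapped to heads, so h does not increase depth. The literals of M and M' have depth at most n+2c. Those of the middle have greater depth, so Mh and M'h avoid the middle.

The image Mh meets the zone of the tip of M. Otherwise it would lie in the union of the head and chain of M, the arm M', and the zone of the tip of M'. This union subsumes M', but M does not.

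So there is an L∈M with Lh in the zone of the tip of M. Then Lh has depth greater than n, and so has L. Hence L is within distance 2c of the literal at which the bridge is attached. In the same way there is an L'∈M' with L'h in the other zone.

The distance from L to L' is at most ℓ'+4c+1<n. Therefore D_jh contains a path from Lh to L'h which is too short to reach a head. This path must cross the bridge, and so contains the thick literals of the middle. ∎

This completes the proof of 5.1.2.

## 6 Complexity and the W-operator

**6.1 Theorem.** Deciding whether a clause has a reduced generalization is NP-complete. It is already NP-hard for clauses with only unary predicates and no function symbols or constants.

*Proof.* By 5.1.2 and 5.2.1, we may guess an admissible E of polynomial size, together with μ such that Eμ=C. We show that admissibility can be checked in polynomial time.

First we recognize tame components. Thinness is immediate, simplicity is tested by 3.1.2, and equivalence to {p[a],q[a]} is tested by 3.1.3. If these tests fail, K is tame iff it is plain and subsumes Z_\*(α,β), where α and β must be the only features of a chosen split block.

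The chosen block must go to the main block of Z_\*. The junctions then determine B(L) for every thick literal L. If K→Z_\*, then also S(K,1)→Z_\*, so the assignment L\* in the proof of 4.1.2 d) works. We therefore have only this one assignment to check.

A tame component is reduced iff it is one of the clauses listed in 3.3.1. The literals of a listed clause can be ordered so that each variable occurs in an interval of consecutive literals. Whether it subsumes another component is thus decided by dynamic programming along this order. So the problem is in NP.

For hardness we use Holyer's theorem [10]: it is NP-complete to decide whether the edges of a cubic graph can be properly coloured with three colours. We may assume that the graph has no component isomorphic to the complete graph on four vertices. Take a unary predicate U_v for each vertex v, and let C consist of:

- U_v(x₁), U_v(x₂), U_v(x₃) for each vertex v;
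- U_u(y_{uv}), U_v(y_{uv}) for each pair {u,v} of non-adjacent vertices.

Each variable of a generalization determines a set of vertices, namely those whose predicates are applied to it. The generalization is reduced iff the sets of different variables are incomparable under inclusion.

Given a colouring, take one variable for each pair of vertices. Map it to xᵢ if the pair is an edge of colour i, and to y_{uv} if it is not an edge. This is a reduced generalization of C.

Conversely, let D>=C be reduced. Each vertex lies in a set over each of x₁, x₂ and x₃, so no set is a singleton. Hence the set over y_{uv} is {u,v}, and the sets over the xᵢ are cliques.

For a vertex v choose one set containing v over each xᵢ, and delete v from these sets. We obtain three incomparable subsets of the three neighbours of v. They are all singletons or all pairs. Pairs would give a complete graph on four vertices, so the chosen sets are the three edges at v. No edge is the set of two different variables. Colouring each edge by the xᵢ over which it lies is therefore a proper colouring. ∎

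The W-operator of [1] chooses a subset of each of its two resolvents and looks for a common generalization of these subsets. We can now say when this generalization can be taken reduced.

**6.2 Corollary.** If two clauses C and C' have a common reduced generalization, then they have one of polynomial size. Deciding whether they have one is NP-complete.

*Proof.* Let Dμ=C and Dν=C'. The different pairs (Lμ,Lν) with L∈D give two compatible clausal forms, that is, lists of literals with matching predicates. They have at most |C||C'| literals each. Let T be the set of literals of their supremum, the least general generalization of Plotkin [3].

A repeated pair only repeats a literal of the supremum. Hence D>=T, and also T>=C and T>=C'. So a common reduced generalization exists iff one of these clauses T has a reduced generalization. Each T has polynomial size, so we can apply 5.1.2 and 6.1. Hardness follows by taking C=C'. ∎

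## 7 Conclusion and future work

A search for reduced generalizations can fail because none exists. If one exists, the search will find one with m bounded by a fixed polynomial in the size of the clause. All the obstacles come from tame components, since wild components can always be made irredundant and mutually incomparable. This is why being an instance of a reduced clause is in NP, although being reduced is coNP-complete.

We have not tried to minimize the degree of π, and its optimal value is open. We have also treated generalizations of whole clauses only. In a V-operator the literal resolved on is distinguished, and the other literals must be mapped into the resolvent. Our constructions may repeat literals, so they do not settle the existence of reduced solutions under this extra condition.

## References

[1] The source article on V- and W-operators in inverse resolution and term partitions; see its chapters 3, 4, 6 and 8.

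[2] S. Muggleton, W. Buntine. Machine invention of first-order predicates by inverting resolution. *Proc. 5th International Conference on Machine Learning* (1988), 339–352.

[3] G. D. Plotkin. A note on inductive generalization. *Machine Intelligence* 5 (1970), 153–163.

[4] G. Gottlob, C. G. Fermüller. Removing redundancy from a clause. *Artificial Intelligence* 61 (1993), 263–289.

[5] M. E. Adams, J. Nešetřil, J. Sichler. Quotients of rigid graphs. *J. Combin. Theory Ser. B* 30 (1981), 351–359.

[6] P. Hell, J. Nešetřil. Images of rigid digraphs. *European J. Combin.* 12 (1991), 33–42.

[7] P. Hell, J. Nešetřil. *Graphs and Homomorphisms.* Oxford University Press, 2004.

[8] J. Hubička, J. Nešetřil, P. Oviedo, O. Serra. On the homomorphism order of oriented paths and trees. arXiv:2201.09365.

[9] J. Fiala, J. Hubička, Y. Long. Constrained homomorphism orders. arXiv:2606.09231.

[10] I. Holyer. The NP-completeness of edge-coloring. *SIAM J. Comput.* 10 (1981), 718–720.
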